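# Modified Cholesky Algorithms via the $LTL^T$ Factorization: Exact Worst-Case Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

A modified Cholesky algorithm replaces an indefinite symmetric $n\times n$ matrix $A$ by a positive definite matrix $A+E$, and tries to keep the ratio $\|E\|_2/|\lambda_{\min}(A)|$ small. Fang and O'Leary proposed two algorithms that compute Aasen's $LTL^T$ factorization and then modify a Bunch-Parlett factorization of the tridiagonal matrix $T$. Their bound on the ratio grows like $46^n$, against $14.3^n$ for the algorithms of Moré and Sorensen and of Cheng and Higham.

We determine the worst cases in exact arithmetic, with the standard pivoting parameters. As the modification tolerance $\delta$ tends to zero, the worst ratio is $\Theta(n4^n)$ for the $LTL^T$ algorithms. For the older algorithms with bounded Bunch-Kaufman pivoting it is $\Theta(\theta^{2n})$, where $\theta^2=(9+\sqrt{17})/2\approx6.56$. This reverses the ranking suggested by the earlier bounds. The worst cases of $\delta\|(A+E)^{-1}\|_2$ are $\Theta(8^n)$ and $\Theta(\theta^{2n})$, respectively.

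We also show that every rule that chooses the modification of $T$ from $T$ and $\delta$ alone has worst ratio $\Omega(4^n)$, and we give a rule that attains this order.

## 1 Introduction

Newton-like methods for nonconvex optimization obtain a descent direction by factoring a positive definite matrix $A+E$ in place of the Hessian $A$. The choice of $E$ is customarily judged by four objectives [4, 7, 13].

**Objective 1.** A safely positive definite matrix is left unchanged.

**Objective 2.** $\|E\|_2$ is comparable to $t:=\max\{0,-\lambda_{\min}(A)\}$.

**Objective 3.** $A+E$ is well-conditioned.

**Objective 4.** The work exceeds that of a Cholesky factorization by $O(n^2)$.

Four algorithms in the catalog of Fang and O'Leary [7] first compute $A=XBX^T$, where $B$ is block diagonal with blocks of order 1 or 2. Given a tolerance $\delta>0$, they then replace each eigenvalue $\lambda$ of each block by $\max\{\delta,|\lambda|\}$ (the MS79 rule [12]) or by $\max\{\delta,\lambda\}$ (the CH98 rule [4]). The factor $X$ is obtained in one of two ways.

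1. MS79 and CH98 compute $PAP^T=LBL^T$, so $X=P^TL$. As in [4, 7], we take the pivoting to be bounded Bunch-Kaufman (BBK) [2].
2. $LTL^T$-MS79 and $LTL^T$-CH98 compute Aasen's factorization $PAP^T=LTL^T$ [1], followed by $\widetilde PT\widetilde P^T=\widetilde LB\widetilde L^T$ with Bunch-Parlett (BP) pivoting [3]. Here $X=P^TL\widetilde P^T\widetilde L$.

The second pair was introduced in [7] to guarantee Objective 4. Its bounds for Objectives 2 and 3 are much weaker than those of the first pair, because they multiply the condition numbers of two triangular factors. Yet in the experiments of [7] it usually gave the smaller $E$ on nearly definite matrices. We ask how far these bounds, and the approach itself, can be improved.

We measure Objective 2, and the part of Objective 3 that concerns the smallest eigenvalue, by

$$\rho_n:=\sup_{A:\,t>0}\ \limsup_{\delta\to0^+}\frac{\|E\|_2}{t},\qquad \chi_n:=\sup_{A,\ \delta>0}\ \delta\,\|(A+E)^{-1}\|_2 .$$

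Any estimate $\|E\|_2\le\rho t+C_n\delta$ valid for all $A$ and $\delta$ has $\rho\ge\rho_n$. Table 1 lists our results.

Table 1: Earlier upper bounds and exact orders (in boldface). The pivoting parameter is $\alpha$, and decimal values are rounded.

| *Algorithm* | $\alpha$ | $\rho_n$, from [7] | $\rho_n$ | $\chi_n$, from [7] | $\chi_n$ |
|---|---|---|---|---|---|
| MS79, CH98 (BBK) | 0.5 | $n^29^n$ | $\mathbf{9^n}$ | $9^n$ | $\mathbf{9^n}$ |
| MS79, CH98 (BBK) | 0.640 | $n^2\,14.3^n$ | $\mathbf{6.56^n}$ | $14.3^n$ | $\mathbf{6.56^n}$ |
| $LTL^T$-MS79, $LTL^T$-CH98 | 0.618 | $n^3\,46.0^n$ | $\mathbf{n4^n}$ | $46.0^n$ | $\mathbf{8^n}$ |
| Graded shift (Section 5) | – | – | $\mathbf{4^n}$ | – | $\mathbf{4^n}$ |

The main entry is $n4^n$. Each of the two stages of the $LTL^T$ algorithms can by itself lose an exponential factor in Objective 2, but we prove that their exponential rates do not compound. In Objective 3 they do.

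The closest earlier results are the upper bounds in [4, 7], which use the size and sparsity of the multipliers. For dense semidefinite matrices, Higham [10] showed with Kahan's matrix [11] that $k$ steps of completely pivoted Cholesky factorization can amplify a perturbation by order $4^k$. Fang [6] extended that analysis to BP pivoting. Element growth, a different quantity, is studied in [5, 9, 14]. Our examples use Wilkinson's triangular matrix [15], and Section 3 uses the classical correspondence between elimination and electrical networks.

Throughout, $n\ge4$, arithmetic is exact, and $\phi=(1+\sqrt5)/2$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\alpha$. The upper bounds hold however ties are broken. The lower bounds use the usual convention that ties are broken by position, with no interchange when the current entry qualifies as pivot.

Section 2 treats MS79 and CH98. Section 3 analyzes BP pivoting on tridiagonal matrices, and Section 4 applies the analysis to the $LTL^T$ algorithms. Section 5 gives lower bounds for other ways of modifying $T$. Section 6 concludes.

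## 2 Modified $LBL^T$ Algorithms

We start with facts common to all four algorithms. For each eigenvalue $\lambda$ of each block of $B$, let $q_\lambda$ be the corresponding unit eigenvector, supported on that block. Both rules increase $\lambda$ by at most $\delta+2\max\{0,-\lambda\}$, and the new value is at least $\delta$. Therefore $E\succeq0$ and

$$\|E\|_2\le\operatorname{trace}(E)\le\sum_\lambda\bigl(\delta+2\max\{0,-\lambda\}\bigr)\|Xq_\lambda\|_2^2,\tag{1}$$

$$\delta\|(A+E)^{-1}\|_2\le\|X^{-1}\|_2^2.\tag{2}$$

Lower bounds come from the next lemma.

**Lemma 1** *Suppose the computed factorization $A=XBX^T$ ends with a zero $1\times1$ block. Let $x=Xe_n$ and $y=X^{-T}e_n$.*

1. *For every $\delta>0$, $\delta\|(A+E)^{-1}\|_2\ge\|y\|_2^2$.*
2. *Suppose also that the other blocks are positive definite, and that the same $X$ is computed for $A-\tau xx^T$ for all small $\tau>0$. Then these matrices give $\rho_n\ge\|x\|_2^2\|y\|_2^2$.*

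**Proof** The zero block becomes $\delta$, so $(A+E)^{-1}\succeq yy^T/\delta$. In part two, $A$ is positive semidefinite, $y$ spans its null space, and $x^Ty=1$. Hence $\lambda_{\min}(A-\tau xx^T)=-\tau/\|y\|_2^2+o(\tau)$. The last block for this matrix is $-\tau$, so its correction satisfies $E\succeq\tau xx^T$ for every $\delta$. ■

We need two properties of BBK pivoting [2]. It accepts the leading diagonal element as pivot whenever its magnitude is at least $\alpha$ times that of every other element in its column. Its multipliers are bounded by $1/\alpha$ for a $1\times1$ pivot and by $1/(1-\alpha)$ for a $2\times2$ pivot.

**Theorem 1** *Let $0<\alpha\le(1+\sqrt{17})/8$ and $\theta=1+1/\alpha$. For MS79 and CH98 with BBK pivoting, $\|E\|_2=O(\theta^{2n}t+n^2\delta)$, and both $\rho_n$ and $\chi_n$ are $\Theta(\theta^{2n})$.*

**Proof** Solve $L^Ty=e_k$ by back substitution. Passing a $1\times1$ block multiplies the 1-norm of the computed part of $y$ by at most $\theta$. Passing a $2\times2$ block multiplies it by at most $1+2/(1-\alpha)$, which is at most $\theta^2$ since $4\alpha^2-\alpha-1\le0$. This is the balance used for element growth in [3]. Thus $\|L^{-T}e_k\|_1\le\theta^{k-1}$, and (2) gives $\chi_n=O(\theta^{2n})$.

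If $\lambda$ belongs to a block starting at position $k$, then

$$\lambda=q_\lambda^TBq_\lambda\ge-t\|L^{-T}q_\lambda\|_2^2\ge-O(\theta^{2k})\,t,\qquad \|Xq_\lambda\|_2^2=O(n-k+1).$$

Summing in (1) gives the bound on $\|E\|_2$.

For the lower bounds, let every element of $L$ below the diagonal be $-1/\alpha$. BBK factors $L\operatorname{diag}(1,\ldots,1,-\tau)L^T$ without interchanges for all $\tau\ge0$. Lemma 1 applies with $x=e_n$ and $y_1=\theta^{n-2}/\alpha$. ■

## 3 Bunch-Parlett Pivoting on Tridiagonal Matrices

Let $S=(s_{uv})$ be a Schur complement in the factorization of $T$, possibly $T$ itself. Give a diagonal element the *weight* $|s_{uu}|$ and an off-diagonal element the weight $\alpha|s_{uv}|$. Let $\sigma=\sigma(S)$ be the largest weight. If a diagonal element has weight $\sigma$, BP takes it as a $1\times1$ pivot. Otherwise BP takes the $2\times2$ principal submatrix containing an element of weight $\sigma$. If $\sigma=0$, elimination stops and the remaining blocks of $B$ are zero.

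We keep the indices in their original order. Then every $S$ is tridiagonal [8], and each pivot has a left and a right *neighbor* among the remaining indices. At the ends we use dummy indices $0$ and $n+1$, where all matrix and vector elements are zero.

Let $\gamma=\max\{1/\alpha,1/(1-\alpha)\}$. A $2\times2$ pivot has off-diagonal magnitude $\sigma/\alpha$ and diagonal magnitudes below $\sigma$. Its eigenvalues therefore have opposite signs and magnitudes at least $(1/\alpha-1)\sigma$. So every pivot $D$ satisfies

$$\|D^{-1}\|_2\le\alpha\gamma/\sigma,\qquad\|D\|_2\le(1+1/\alpha)\sigma.\tag{3}$$

In particular, the multipliers are bounded by $\gamma$. A step changes only the $2\times2$ submatrix on the two neighbors of the pivot. Each change has the form $-b(D^{-1})_{kl}b'$, where $b$ and $b'$ are elements joining the pivot to these neighbors. By (3), its magnitude is at most

$$\gamma\min\{|b|,|b'|\}.\tag{4}$$

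### 3.1 Element Growth

Growth for tridiagonal and triadic matrices is studied in [8]. We need a bound independent of $n$. Let $K_1=1+\gamma/\alpha$ and $K=(1+\gamma)K_1$. For $\alpha=(\sqrt5-1)/2$, $K<19$.

**Lemma 2** *Every element of $S$ and of each later Schur complement has magnitude at most $K\sigma(S)$.*

**Proof** Scale so that $\sigma(S)=1$. After a step, let $u<v$ be the neighbors of the pivot just removed. We show by induction that all elements outside the submatrix on $\{u,v\}$ have weight at most 1, and that

$$|s_{uv}|\le K_1,\qquad\min\{|s_{uu}|,|s_{vv}|\}\le K_1,\qquad\max\{|s_{uu}|,|s_{vv}|\}\le K.$$

Suppose all current weights are at most 1, or the next pivot is the $2\times2$ block on $\{u,v\}$. Then all elements outside the pivot have weight at most 1. By (4), the three updated elements have magnitude at most $K_1$.

Otherwise the next pivot is the larger in magnitude of $s_{uu}$ and $s_{vv}$, say $s_{vv}$, and so $|s_{uu}|\le K_1$. The right neighbor $v'$ of $v$ has $|s_{vv'}|\le1/\alpha$ and $|s_{v'v'}|\le1$. By (4), the new $s_{uv'}$ and $s_{v'v'}$ have magnitude at most $K_1$, and the new $s_{uu}$ at most $K_1+\gamma K_1=K$. ■

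### 3.2 Arbitrary Pivots

Fix a Schur complement $S^*$, and let $I$ be the set of indices eliminated before it. The *extension* of a vector $x$ indexed like $S^*$ is the vector $z\in R^n$ that agrees with $x$ outside $I$ and has $(Tz)_i=0$ for $i\in I$. It is computed by back substitution, one pivot at a time, and $z^TTz=x^TS^*x$. Row $k$ of $\widetilde L^{-1}\widetilde P$ is the extension of a coordinate vector, with $|I|\le k-1$.

Let $z$ be the extension of $e_j$. Define the *masses* $m_u=z_u^2$ for $u\ne j$, and $m_j=1+K$. In a Schur complement $S$ no later than $S^*$, give the edge between adjacent indices $u,v$ the *conductance* $-s_{uv}z_uz_v$. Write $c_u^-$ and $c_u^+$ for the conductances to the left and right of $u$. Then

$$s_{uu}z_u^2-c_u^--c_u^+=z_u(Tz)_u.$$

The right side is zero for $u\ne j$ and is $s^*_{jj}$ for $u=j$. By Lemma 2,

$$c_u^-+c_u^+=s_{uu}m_u\quad(u\ne j),\qquad|c_u^-+c_u^+|\le\sigma(S)\,m_u\quad(\text{all }u).\tag{5}$$

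**Lemma 3** *If $\alpha\le1/\sqrt2$, then $\|z\|_2^2\le(1+K)2^{|I|}$. Hence $\|\widetilde L^{-1}\|_F^2\le(1+K)2^n$.*

**Proof** The indices of $S^*$ have total mass $1+K$. It suffices to show that restoring a $1\times1$ pivot at most doubles the total mass, and restoring a $2\times2$ pivot at most quadruples it.

The alternating sum of $c_u^-+c_u^+$ over all indices on one side of an edge telescopes to plus or minus the conductance of that edge. By (5), this conductance has magnitude at most $\sigma$ times the mass on either side.

Let $M_-$ and $M_+$ be the total masses to the left and right of the pivot. For a $1\times1$ pivot at $w$,

$$\sigma m_w=|c_w^-+c_w^+|\le\sigma(M_-+M_+),$$

as required.

Now take a $2\times2$ pivot at $w<w'$ with nonzero mass. After rescaling, and reversing the order if necessary, assume $|z_w|=1$ and $|z_{w'}|=p\le1$. We must show $1+p^2\le3(M_-+M_+)$. The edge inside the pivot has conductance of magnitude $\sigma p/\alpha$. Also, row $w'$ of $S$ annihilates $z$, so the right neighbor $v$ has $|z_v|\ge1-\alpha p$. Since $\alpha\le1/\sqrt2$, we obtain

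$$M_-\ge\sqrt2p-1,\qquad M_+\ge\sqrt2p-p^2,\qquad M_+\ge(1-p/\sqrt2)^2.$$

There are three cases.

- If $p\le\sqrt2/4$, then $3M_+\ge27/16>1+p^2$.
- If $\sqrt2/4\le p\le\sqrt2/2$, then $3M_+-1-p^2\ge(2\sqrt2p-1)(1-\sqrt2p)\ge0$.
- If $p\ge\sqrt2/2$, then $3(M_-+M_+)-1-p^2\ge(\sqrt2p-1)(4-2\sqrt2p)\ge0$. ■

### 3.3 Positive Pivots

When the pivots are positive, an extension can be large only far from the last index. For a vector $x$ indexed like a Schur complement, define

$$\|x\|_\phi:=\max_i|x_i|\,\phi^{-\nu(i)},$$

where $\nu(i)$ counts the non-dummy indices of that Schur complement that exceed $i$. For $z\in R^n$, $\nu(i)=n-i$.

**Lemma 4** *If all pivots before $S^*$ are positive $1\times1$ pivots, the extension $z$ of any $x$ satisfies $\|z\|_\phi\le2\phi\sqrt{1+K}\,\|x\|_\phi$.*

**Proof** First let $x=e_j$. After a similarity by a diagonal sign matrix, the off-diagonal elements of $T$ are nonpositive. Positive pivots preserve this property. Thus $z\ge0$, and all conductances are nonnegative.

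Eliminating $w$ joins its neighbors by an edge whose conductance follows the series law

$$\frac{c_w^-c_w^+}{c_w^-+c_w^+}\le\min\{c_w^-,c_w^+\}.\tag{6}$$

If $z_w=0$, both nonnegative terms in the back substitution for $z_w$ vanish, and the new conductance is zero. In either case, the conductances at a remaining index never increase.

Let $r(v)$ be the number of elements of $I$ that are at least $v$, and let $\beta(v)=(1+K)\phi^{2r(v)}$. We claim that if $w\in I$ has right neighbor $v$ when it is eliminated, then

$$m_w\le\phi^2\beta(v).\tag{7}$$

We use backward induction on the steps. Scale $T$ so that the pivot at $w$ is 1. Let $u$ be the left neighbor of $w$, and put $a=c_w^+$ and $b=c_w^-$. By (5),

$$m_w=a+b,\qquad a\le m_v,\qquad b+c_u^-\le m_u.\tag{8}$$

We have $m_v\le\beta(v)$. This is clear if $v\notin I$. If $v\in I$, it is eliminated later, with a right neighbor $v'>v$. Then $r(v')\le r(v)-1$, and (7) applies to $v$.

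The same argument gives $m_u\le\beta(v)$ if $u\notin I$, or if $u\in I$ is eliminated after $v$. In these cases (8) gives $m_w\le2\beta(v)$, which implies (7).

In the remaining case, $u\in I$ is eliminated with right neighbor $v$. Rescale masses and conductances so that $\beta(v)=1$. Then $m_v\le1$, and $m_u\le\phi^2$ by induction. Suppose that $m_w>\phi^2$.

Consider the step that eliminates $u$, with pivot $d$. The conductance to the right of $u$ is then $h=ab/m_w$, and (5) at $v$ gives $h\le d$. By (5) at $u$, the conductance to its left is $dm_u-h\ge h(m_u-1)$. The earlier value $c_u^-$ in (8) is at least as large. Since $h\le a\le1$,

$$b-h\le(1-h)m_u\le(1-h)\phi^2,\qquad\text{so}\qquad b+\phi h\le\phi^2.$$

But $b/m_w=1-a/m_w>1-\phi^{-2}=1/\phi$, so $\phi h\ge a$. Therefore $m_w=a+b\le\phi^2$, a contradiction. This proves (7).

Now let $x$ be arbitrary and $w\in I$. Suppose $r$ elements of $I$ and $\nu$ other indices exceed $w$, so that $r+\nu=n-w$. The element $z_w$ depends only on the elements of $x$ at the nearest indices outside $I$ on each side of $w$. Both are bounded by $\phi^\nu\|x\|_\phi$. By (7), their coefficients are bounded by $\sqrt{1+K}\,\phi^{r+1}$. This gives the bound at $w$, and the bound outside $I$ is immediate. ■

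The lemma also holds with any Schur complement in place of $T$. Extension through one arbitrary pivot multiplies $\|\cdot\|_\phi$ by at most $2\gamma$, because the multipliers are bounded by $\gamma$.

Exponential growth does occur with positive pivots, as the following tridiagonal analogue of Kahan's example shows. Number the indices $-k,\ldots,k$, fix $1<g<2$, and let $z_i=g^{-|i|/2}$. For small $\epsilon>0$, set

$$T=\sum_{i=-k}^{k-1}\epsilon^{\max\{|i|,|i+1|\}}\Bigl(\frac{e_i}{z_i}-\frac{e_{i+1}}{z_{i+1}}\Bigr)\Bigl(\frac{e_i}{z_i}-\frac{e_{i+1}}{z_{i+1}}\Bigr)^T.$$

Its Schur complements have the same form, with coefficients combined by (6). The first pivot is at $0$, since $2\epsilon>g(\epsilon+\epsilon^2)$. The second is at $1$ or $-1$, where the diagonal is still of order $\epsilon$. The survivor of these two has both conductances asymptotic to $\epsilon^2$. It takes over the role of index $0$, and the pattern repeats.

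The last pivot is zero and lies at $k$ or $-k$. Lemma 1 with $L=I$ gives a ratio of at least $z_0^2/z_k^2=g^k$. So for odd $n$ the worst ratio of the inner stage alone is at least $2^{(n-1)/2}$.

## 4 The Modified $LTL^T$ Algorithms

Aasen's factor $L$ is unit lower triangular, with $Le_1=e_1$ and $|L_{ij}|\le1$. Conversely, take any such $L$ and any symmetric tridiagonal $T$ with no zero on its subdiagonal. Aasen's algorithm applied to $LTL^T$ returns $P=I$, $L$ and $T$, because the vector searched at step $k$ is $T_{k+1,k}\,L(k+1:n,k+1)$.

**Lemma 5** *For such an $L$, $\|L^{-T}e_i\|_2\le2^{i-1}$, and the second largest singular value of $L^{-1}$ is at most $n3^{n/2}$.*

**Proof** The 1-norm of row $i$ of $L^{-1}$ is at most one plus the sum of the 1-norms of the preceding rows. This gives the first bound.

By Jacobi's identity, each $2\times2$ minor of $L^{-1}$ equals, up to sign, a minor of $L$ of order $n-2$. In that submatrix, row $k$ vanishes beyond column $k+2$. A nonzero term of its determinant can be built row by row with at most three choices each time, so the minor has magnitude at most $3^{n-2}$. The product of the two largest singular values of $L^{-1}$ is the 2-norm of its second compound matrix. It is therefore at most $\binom n23^{n-2}$. ■

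In the examples below, $W$ is the unit lower triangular matrix with first column $e_1$ and $W_{ij}=-1$ for $2\le j<i$. Its inverse is nonnegative, and

$$W^{-1}e_2=(0,1,1,2,4,\ldots,2^{n-3})^T.\tag{9}$$

### 4.1 Objective 2

**Theorem 2** *Let $0<\alpha\le1/\sqrt2$. For $LTL^T$-MS79 and $LTL^T$-CH98 with BP pivoting on $T$,*

$$\|E\|_2=O(n4^nt+n^2\delta)\qquad\text{and}\qquad\rho_n\ge\tfrac13(n-1)(4^{n-1}+2).$$

*Hence $\rho_n=\Theta(n4^n)$.*

**Proof** For every $z\in R^n$,

$$z^TTz\ge-t\|L^{-T}z\|_2^2.\tag{10}$$

Call a pivot of $T$ *exceptional* if it is a negative $1\times1$ pivot or a $2\times2$ pivot. Each exceptional pivot has one negative eigenvalue, and $B$ has no others. We bound the first two exceptional pivots, when they exist.

Let $\sigma_1$ be the value of $\sigma$ at the first. Pad a unit eigenvector for its negative eigenvalue with zeros, and let $z$ be the extension. By (3), $z^TTz\le-\sigma_1/(\alpha\gamma)$. By Lemma 4, $|z_i|=O(\phi^{n-i})$. Since $\phi<2$, Lemma 5 gives

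$$\|L^{-T}z\|_2=O\Bigl(\sum_{i=1}^n2^i\phi^{n-i}\Bigr)=O(2^n).$$

By (10), $\sigma_1=O(4^n)\,t$.

Define $\sigma_2$ and $z'$ in the same way at the second exceptional pivot. To form $z'$ we extend through a sequence of positive pivots, one exceptional pivot, and another sequence of positive pivots. Two applications of Lemma 4 give $|z'_i|=O(\phi^{n-i})$.

The vector $Tz'$ vanishes on the support of $z$, so $z^TTz'=0$. Also $\sigma_2\le K\sigma_1$ by Lemma 2. Thus every $f=az+bz'$ with $a^2+b^2=1$ satisfies

$$f^TTf\le-\sigma_2/(K\alpha\gamma).$$

Let $h=\lfloor n/5\rfloor$. Write $f=f^{(1)}+f^{(2)}$, where $f^{(1)}$ holds the first $n-h$ elements and $f^{(2)}$ the last $h$. Choose $(a,b)$ so that $f^{(2)}$ is orthogonal to a dominant right singular vector of $L^{-T}$. Using both parts of Lemma 5,

$$\|L^{-T}f\|_2=O(2^{n-h}\phi^h)+O(n3^{n/2}\phi^h)=O(1.92^n),$$

since $2^{4/5}\phi^{1/5}<1.918$ and $\sqrt3\,\phi^{1/5}<1.908$. By (10), $\sigma_2=O(3.7^n)\,t$.

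By Lemma 2 and (3), the magnitudes of the negative eigenvalues of $B$ sum to at most

$$(1+1/\alpha)(\sigma_1+nK\sigma_2)=O(4^n)\,t.$$

Each column of $\widetilde L$ has at most two off-diagonal nonzeros, so each column of $X$ has 2-norm at most $(1+2\gamma)\sqrt n$. The upper bound now follows from (1).

For the lower bound, let $0<\ell<1$ and $0<\epsilon<1-\ell^2$. Take $A=WTW^T$ with

$$T=\epsilon^{n-2}(e_1-\ell e_2)(e_1-\ell e_2)^T+\sum_{i=3}^n\epsilon^{n-i}(e_i-\ell e_{i-1})(e_i-\ell e_{i-1})^T.$$

Suppose the indices greater than $k\ge3$ have been eliminated. The Schur complement is the same expression with the sum ending at $k$. It is positive semidefinite, its diagonal element at $k$ is $\epsilon^{n-k}$, and the others are at most $(\epsilon+\ell^2)\epsilon^{n-k}$. So BP eliminates $n,n-1,\ldots,3$, then $1$, and ends with a zero pivot at $2$. All choices are strict, so they persist for $T-\tau e_2e_2^T$ with $\tau$ small.

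Lemma 1 applies with $x=We_2$ and $y=W^{-T}(\ell,1,\ell,\ell^2,\ldots,\ell^{n-2})^T$. Here $\|x\|_2^2=n-1$. As $\ell\to1$, $y$ tends to $(1,2^{n-2},\ldots,2,1)^T$, whose squared norm is $(4^{n-1}+2)/3$. ■

### 4.2 Objective 3

Objective 3 can fail on matrices far from positive definite. Pivots of alternating sign are then available, and they attain the order in Lemma 3.

**Theorem 3** *Let $0<\alpha\le1/\sqrt2$. For $LTL^T$-MS79 and $LTL^T$-CH98 with BP pivoting on $T$,*

$$\frac{8^n}{1024}\le\chi_n\le\frac{1+K}{3}\,8^n.$$

**Proof** Lemma 5 gives $\|L^{-1}\|_F^2\le4^n/3$. The upper bound follows from (2) and Lemma 3.

For the lower bound, let $0<\epsilon<1$, $\ell=\sqrt{2\epsilon}$ and $d_i=(-\epsilon)^{n-i}$. Take $A=WTW^T$ with

$$T=d_2(e_2-\tfrac12e_1)(e_2-\tfrac12e_1)^T+\sum_{i=3}^nd_i(e_i-\ell e_{i-1})(e_i-\ell e_{i-1})^T.$$

Suppose the indices greater than $k\ge2$ have been eliminated. The diagonal elements are $d_k$ at $k$, $d_i+\ell^2d_{i+1}=-d_i$ for $2\le i<k$, and $d_2/4$ at $1$. The off-diagonal weights are less than $|d_k|$ because $\alpha\ell<1$. So BP eliminates $n,n-1,\ldots,2$ and ends with a zero pivot at $1$.

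Lemma 1 applies with $y=W^{-T}(1,\frac12,\frac12\ell,\ldots,\frac12\ell^{n-2})^T$. By (9), $y_2\ge2^{n-4}\ell^{n-2}$. Letting $\epsilon\to1$ gives $\chi_n\ge4^{n-4}2^{n-2}$. ■

## 5 Other Modifications of $T$

Fang and O'Leary observe that the other algorithms in their catalog can also be applied to $T$. We now allow any symmetric $\Delta T$ such that $\hat T=T+\Delta T$ is positive definite, with $E=P^TL\,\Delta T\,L^TP$. The base 4 cannot be lowered if $\Delta T$ is chosen without reference to $L$, or if its columns have $o(n)$ nonzeros.

Let $T_*$ be tridiagonal with diagonal $(1,2,\ldots,2,-1)$ and off-diagonal elements $-1$. Let $W_\omega$ be $W$ with the off-diagonal elements of its last row multiplied by $\omega$. Define

$$A_\omega=W_\omega T_*W_\omega^T,\qquad\omega\in\{\tfrac34,\tfrac78,1\}.$$

Aasen's algorithm returns the same middle factor $T_*$ for all three matrices.

**Theorem 4**

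1. *If $\Delta T$ is determined by $T$ and a preset $\delta$ alone, then each of $\|E\|_2/t$ and $\kappa_2(A+E)$ is at least $4^n/(97\cdot384)$ for one of the three matrices $A_\omega$.*
2. *Let $\Delta T$ be chosen in any way, with $\Delta T$ and $\hat T$ each having at most $k\le n/2-1$ nonzeros per column. Then both quantities are at least $4^n/(384\cdot8^k)$ for $A_1$.*

**Proof** Write $T_*=J\operatorname{diag}(1,\ldots,1,-2)J^T$, where $J$ is unit lower bidiagonal with subdiagonal elements $-1$. The vector $v=W_\omega^{-1}e_2$ is (9) with its last element multiplied by $\omega$. Taking partial sums,

$$J^{-1}v=(0,1,2,\ldots,2^{n-3},(1+\omega)2^{n-3})^T.$$

Hence

$$e_2^TA_\omega^{-1}e_2<4^{n-3}\Bigl(\frac43-\frac{(1+\omega)^2}2\Bigr)<-\frac{4^n}{384}.$$

Since $A_\omega$ has exactly one negative eigenvalue, $1/t>4^n/384$. Positive definiteness of $\hat T$ forces $\Delta T_{nn}>1$. By the Cauchy-Schwarz inequality,

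$$\|(A_\omega+E)^{-1}\|_2\ge v^T\hat T^{-1}v\ge\frac{v_n^2}{\hat T_{nn}}\ge\frac{4^n}{384\,\hat T_{nn}}.$$

It remains to bound $\|W_\omega HW_\omega^T\|_2/H_{nn}$ from below, for $H=\Delta T$ and for $H=\hat T$.

In part one, $H$ does not depend on $\omega$. The $(n,n)$ element of $W_\omega HW_\omega^T$ is a polynomial $\pi(\omega)$ of degree at most two, and

$$H_{nn}=\pi(0)=28\pi(\tfrac34)-48\pi(\tfrac78)+21\pi(1).$$

So $|\pi(\omega)|\ge H_{nn}/97$ for one of the three values.

In part two, column $n$ of $H$ has at most $k-1$ off-diagonal nonzeros. Choose $p\in[n-k,n-1]$ with $H_{pn}=0$, and then $q\in[n-2k,n-1]$ with $H_{qn}=H_{qp}=0$. For $2\le j<n$, define

$$g_j=\sum_{i=j+1}^n2^{n-i}(e_i-e_{i-1}).$$

Then $\|g_j\|_1=2^{n-j}$. Since $W^T(e_i-e_{i-1})=e_i-2e_{i-1}$ for $i\ge3$, we have $W^Tg_j=e_n-2^{n-j}e_j$. Therefore

$$H_{nn}=g_p^TWHW^Tg_q\le2^k2^{2k}\|WHW^T\|_2.\qquad■$$

The order $4^n$ for Objective 2 is attained by a diagonal rule, which we call the *graded shift*. Let $G=\operatorname{diag}(2^{1-n},\ldots,\frac12,1)$. If $T\succeq\delta I$, set $\Delta T=0$. Otherwise set $\Delta T=\delta I+\mu G$, where $\mu$ is the least of $\delta,2\delta,4\delta,\ldots$ for which $T+\mu G$ is positive definite. Bisection on the exponent finds $\mu$ with $O(\log(n+\log(1+\|T\|_\infty/\delta)))$ definiteness tests, each costing $O(n)$.

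**Theorem 5** *The graded shift satisfies $\|E\|_2\le4^{n+1}t+(n^2+4)\delta$, and both $\rho_n$ and $\chi_n$ are $\Theta(4^n)$.*

**Proof** By Lemma 5 and the Cauchy-Schwarz inequality, for $z\ne0$,

$$\|L^{-T}z\|_2^2\le\Bigl(\sum_{i=1}^n4^{i-1}2^{n-i}\Bigr)z^TGz<\tfrac12\,4^n\,z^TGz.$$

With (10), this shows $\mu\le\max\{\delta,4^nt\}$. Also $\operatorname{trace}(LGL^T)\le\sum_i(n-i+1)2^{i-n}\le4$ and $\operatorname{trace}(LL^T)\le n^2$. These give the bound on $\|E\|_2$, and Theorem 4 gives the matching lower bound on $\rho_n$.

Since $\hat T\succeq\delta I$, we have $\chi_n\le4^n/3$. Conversely, take $L=W$ and any $T$ with eigenvalues in $[\delta,2\delta]$ and no zero on its subdiagonal. Then $E=0$, and (9) gives $\delta\|A^{-1}\|_2\ge4^{n-3}/2$. ■

## 6 Concluding Remarks

1. For large $n$, the $LTL^T$ algorithms are exponentially better than MS79 and CH98 with BBK pivoting in the worst case of Objective 2. With the standard parameters, they are exponentially worse in the worst case of $\delta\|(A+E)^{-1}\|_2$. The lower bounds of Theorem 1 are specific to BBK.

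2. Among all rules that see only $T$ and $\delta$, the two of Fang and O'Leary miss the optimal order of $\rho_n$ by exactly a factor $n$. The graded shift removes this factor and lowers the base of $\chi_n$ from 8 to 4. To lower the base of $\rho_n$ while keeping Aasen's factorization, a rule must use information beyond $T$ and allow $\Omega(n)$ nonzeros in a column of $\Delta T$.

3. The bounds in [7, Table 3] favor $\alpha=0.5$ for MS79 and CH98, whereas the experiments there favor $\alpha\approx0.640$. By Theorem 1, the true worst cases agree with the experiments.

4. The upper bounds in Theorems 1 and 2 hold for $\operatorname{trace}(E)$, and the examples for $\rho_n$ have one negative eigenvalue. The Frobenius ratio $r_F$ of [7] therefore has the same worst-case orders.

5. These results do not describe typical behavior or rounding errors. Also, $\chi_n$ concerns only $\lambda_{\min}(A+E)$. We have not determined the worst case of $\|A+E\|_2/\|A\|_2$, which involves element growth in the dense factorization.

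## References

[1] J. O. Aasen. On the reduction of a symmetric matrix to tridiagonal form. *BIT*, 11(3):233–242, 1971.

[2] C. Ashcraft, R. G. Grimes, and J. G. Lewis. Accurate symmetric indefinite linear equation solvers. *SIAM J. Matrix Anal. Appl.*, 20(2):513–561, 1998.

[3] J. R. Bunch and B. N. Parlett. Direct methods for solving symmetric indefinite systems of linear equations. *SIAM J. Numer. Anal.*, 8(4):639–655, 1971.

[4] S. H. Cheng and N. J. Higham. A modified Cholesky algorithm based on a symmetric indefinite factorization. *SIAM J. Matrix Anal. Appl.*, 19(4):1097–1110, 1998.

[5] A. Druinsky and S. Toledo. The growth-factor bound for the Bunch-Kaufman factorization is tight. *SIAM J. Matrix Anal. Appl.*, 32(3):928–937, 2011.

[6] H.-r. Fang. Stability analysis of block $LDL^T$ factorization for symmetric indefinite matrices. *IMA J. Numer. Anal.*, 31, 2011.

[7] H.-r. Fang and D. P. O'Leary. Modified Cholesky algorithms: a catalog with new approaches. Technical Report CS-TR-4807, Univ. of Maryland, 2006. Also *Math. Programming*, 115:319–349, 2008. Citations here follow the report.

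[8] H.-r. Fang and D. P. O'Leary. Stable factorizations of symmetric tridiagonal and triadic matrices. *SIAM J. Matrix Anal. Appl.*, 28(2):576–595, 2006.

[9] Y. Feng and L. Lu. On the growth factor upper bound for Aasen's algorithm. arXiv:1805.08994, 2018.

[10] N. J. Higham. Analysis of the Cholesky decomposition of a semi-definite matrix. In *Reliable Numerical Computation*, pages 161–185. Oxford University Press, 1990.

[11] W. Kahan. Numerical linear algebra. *Canad. Math. Bull.*, 9:757–801, 1966.

[12] J. J. Moré and D. C. Sorensen. On the use of directions of negative curvature in a modified Newton method. *Math. Programming*, 16:1–20, 1979.

[13] R. B. Schnabel and E. Eskow. A new modified Cholesky factorization. *SIAM J. Sci. Stat. Comput.*, 11:1136–1158, 1990.

[14] R. Shah and J. Urschel. Entry growth in Gaussian elimination. arXiv:2608.19189, 2026.

[15] J. H. Wilkinson. Error analysis of direct methods of matrix inversion. *J. ACM*, 8:281–330, 1961.
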